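\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HC}{\mathcal{H}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\textbf{Parameter estimation for fractional stochastic heat equations: a Berry-Ess\'een bound for every linear observation scheme}}
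\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} We estimate the drift $\theta$ of a fractional stochastic heat equation from an arbitrary family of linear measurements, exact or corrupted by Gaussian errors. Let $J$ be the Fisher information that they carry about $\log\theta$. We prove that the normalized maximum likelihood estimator (MLE) is within $C/\sqrt J$ of the standard normal law in total variation, where $C$ is an absolute constant. No assumption is made on the design. Thus the MLE is asymptotically normal and efficient whenever a consistent estimator exists at all. For a general noise covariance, the theorem holds if and only if this covariance commutes with the Laplacian. We also show that any $N$ linearly independent sensors are, up to a constant, at least as informative as the first $N$ Fourier modes. Finally, for white noise and a fixed time horizon, the same estimator stays efficient, for every scheme, when an unknown Lipschitz reaction term is added, and we find the sharp Berry-Ess\'een exponent in that case.

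\section{Introduction}

This work is about recovering the drift $\theta>0$ of the fractional stochastic heat equation
\begin{equation}\label{SPDE}
\left\{
\begin{array}{l}
dY(t,x)=-\theta(-\Delta)^{\alpha}Y(t,x)\,dt+\sum\limits_{n\geq1}\delta_n^{-\gamma}e_n(x)\,dw_n(t),\quad 0\leq t\leq T,\ x\in G,\\[2mm]
Y(0,x)=0,
\end{array}
\right.
\end{equation}
from whatever linear measurements of $Y$ are available. Here $\alpha>0$, $\gamma\geq0$, $G\subset\R^d$ is a smooth bounded domain, and the $w_n$ are independent Brownian motions. The $e_n$ are orthonormal Dirichlet eigenfunctions, $-\Delta e_n=\delta_n^2e_n$ with $0<\delta_1\leq\delta_2\leq\cdots$, and $\delta_n\asymp n^{1/d}$ by Weyl's law. We identify the solution, which may be distribution-valued, with its Fourier modes
\begin{equation}\label{OU}
dy_n(t)=-\theta\delta_n^{2\alpha}y_n(t)\,dt+\delta_n^{-\gamma}dw_n(t),\qquad y_n(0)=0 .
\end{equation}

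An \emph{elementary measurement} is a finite linear combination of values $y_n(t)$. A \emph{linear measurement} $L(Y)$ is a mean square limit of elementary ones. By Lemma \ref{mono} below, this notion does not depend on $\theta$, and a rapidly converging subsequence defines $L(Y)$ almost surely for each $\theta$. An \emph{observation scheme} is a finite or countable family
\begin{equation}\label{scheme}
X_j=L_j(Y)+\varepsilon_j ,
\end{equation}
where $(\varepsilon_j)$ is a centered Gaussian family, independent of $Y$, whose covariance is known and may vanish. Fourier modes, local averages and (when they exist) point values are all covered, at any set of times or in continuous time. We write $\PP_\theta$ for the law of $(Y,(\varepsilon_j))$.

For a finite scheme we delete redundant measurements, so that the covariance matrix $\Sigma_\theta$ of $X$ is invertible. The Fisher informations about $\theta$ and about $\log\theta$ are
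\[
I(\theta)=\tfrac12\tr\big[(\Sigma_\theta^{-1}\partial_\theta\Sigma_\theta)^2\big],\qquad J(\theta)=\theta^2I(\theta).
\]
For a countable scheme they are the increasing limits along finite subfamilies. The MLE $\hat\theta$ is a measurable maximizer of the likelihood over the whole half-line $(0,\infty)$, with $\hat\theta=1$ if there is none. The true value is $\theta_0$, and we put
\[
I=I(\theta_0),\qquad J=J(\theta_0),\qquad \Theta=\sqrt I\,(\hat\theta-\theta_0),\qquad Z\sim\mathcal N(0,1).
\]
Our main result is that every scheme with $0<J<\infty$ satisfies
\begin{equation}\label{main}
d_{TV}(\Theta,Z)\leq\frac{C}{\sqrt J},
\end{equation}
where $C$ depends neither on the scheme nor on $\alpha,\gamma,d,G,T,\theta_0$. If $J=\infty$, the data determine $\theta$ exactly.

Earlier work treats observation schemes one at a time; see the survey \cite{C}. When $y_1,\dots,y_N$ are observed continuously \cite{HR,CDK}, the likelihood equation has the explicit solution
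\begin{equation}\label{MLE}
\hat\theta_{T,N}=-\frac{\sum_{n=1}^N\delta_n^{2\alpha+2\gamma}\int_0^Ty_n\,dy_n}{\sum_{n=1}^N\delta_n^{4\alpha+2\gamma}\int_0^Ty_n^2\,dt}.
\end{equation}
Berry-Ess\'een bounds for spectral estimators of this type appear in \cite{MP,KP,EAA}. Our starting point is the paper of Douissi and Alshahrani \cite{DA}. They obtain a Wasserstein bound of order $T^{-1/2}N^{-\min(2\alpha/d,\,\alpha/d+1/2)}$ for \eqref{MLE}, and the additional error $T^{3/2}N^{3\alpha/d+1/2}/M$ for its discretization at $M$ times. These analyses use the independence of the observed modes, and sampling in the physical domain is listed as an open direction in \cite{CDK}. Other estimators have been designed for space-time grids \cite{Ma,BT,HT}, local measurements \cite{AR,ATW} and noisy observations \cite{PR}. Minimax lower bounds for such schemes are proved in \cite{HT,ATW,PR}, the last of which also works with the order on covariance operators.

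General theorems on Gaussian likelihoods, such as \cite{MM}, assume regularity conditions that must be verified for each design. The recent infill theory of \cite{Ca} proves efficiency for several parameters of a stationary field. It requires the same smoothness in every direction, which excludes the space-time field of the heat equation, and its general theorem on the MLE takes the absence of distant near-maximizers as a hypothesis. We know of no earlier limit theorem for \eqref{SPDE} that holds for all schemes.

The article is organized as follows. Section 2 lists the tools from Gaussian analysis.

In Section 3 we prove \eqref{main} and its Wasserstein version, see Theorem \ref{main-thm}. The key fact is that the inverse covariance of the whole trajectory is a polynomial in $\theta$ with nonnegative operator coefficients. Hence the covariance decreases in $\theta$, and its first derivative dominates the next two. These are inequalities between quadratic forms, so every scheme inherits them. We then show that the result is optimal, and that it breaks down whenever the noise covariance fails to commute with $\Delta$.

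In Section 4 we bound $J$ from below. For any $N$ linearly independent sensors read at $M$ equidistant times, \eqref{main} gives the rate $\{N\min(M,TN^{2\alpha/d})\}^{-1/2}$, with no relation imposed between $N$, $M$ and $T\geq1$. For rough continuous solutions, any $m$ distinct interior space-time points give the rate $m^{-1/2}$.

In Section 5 we add an unknown reaction term. Robustness to such terms is known for particular estimators and schemes \cite{PS,ACP,HT2}. For all schemes at once, we prove local asymptotic normality of the non-Gaussian model, efficiency of $\hat\theta$, and a Berry-Ess\'een bound with the sharp exponent $(2\alpha-d)/(4\alpha+2d)$.

All proofs are first given for finite schemes, and the Appendix extends them to countable ones. As in \cite{DA}, the covariance of the driving noise is known throughout.

\section{Elements of analysis on Wiener space}

We write $d_{TV}$, $d_W$ and $d_K$ for the total variation, Wasserstein and Kolmogorov distances. For a matrix $A$, $\|A\|$ is the operator norm, $\|A\|_{\HS}$ is the Hilbert-Schmidt norm, and $s_1(A)\geq s_2(A)\geq\cdots$ are the singular values. Inequalities between symmetric operators are in the sense of quadratic forms. Since $\tr[(B-A)(B+A)]\geq0$ when both factors are nonnegative,
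\begin{equation}\label{order}
-B\leq A\leq B\quad\Longrightarrow\quad\|A\|_{\HS}\leq\|B\|_{\HS}.
\end{equation}
We also use von Neumann's inequality $|\tr(AB)|\leq\sum_ks_k(A)s_k(B)$.

Let $\xi$ be a standard Gaussian vector in $\R^m$. No constant in this section depends on $m$. The \textbf{second Wiener chaos} consists of the variables
\[
Q(A)=\tfrac12\big(\inner{\xi}{A\xi}-\tr A\big).
\]
Diagonalizing the symmetric part of $A$ and applying Bernstein's inequality gives
\begin{equation}\label{bern}
\|Q(A)\|_{L^p}\leq C\big(\sqrt p\,\|A\|_{\HS}+p\|A\|\big),\qquad p\geq2 .
\end{equation}
If $A\neq0$ is symmetric, then $\sigma^2=\Var Q(A)=\frac12\|A\|_{\HS}^2$, and the \textbf{fourth moment theorem} \cite[Theorem 5.2.6]{NP} gives
\begin{equation}\label{fourth}
d_{TV}(Q(A)/\sigma,Z)+d_W(Q(A)/\sigma,Z)\leq C\|A\|/\sigma .
\end{equation}
Both estimates also hold for double Wiener integrals, with $A$ a Hilbert-Schmidt operator.

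The \textbf{divergence} of a Lipschitz field $v:\R^m\to\R^m$ is $\nabla^*v=\inner{\xi}{v}-\tr\nabla v$. For a $C^1$ function $F$ whose gradient grows polynomially, and for $p\geq2$, we have the integration by parts formula and Meyer's inequality \cite[Sections 1.3 and 1.5]{Nu}:
\begin{equation}\label{ibp}
\E[F\,\nabla^*v]=\E\inner{\nabla F}{v},\qquad
\E|\nabla^*v|^p\leq C_p\,\E\big[|v|^p+\|\nabla v\|_{\HS}^p\big].
\end{equation}
Finally, for continuous $h:\R\to[0,1]$, \textbf{Stein's equation} has a $C^1$ solution \cite[Theorem 3.3.1]{NP}:
\begin{equation}\label{stein}
F_h'(x)-xF_h(x)=h(x)-\E h(Z),\qquad |F_h|\leq\sqrt{\pi/2},\qquad|F_h'|\leq2 .
\end{equation}

\section{Berry-Ess\'een bounds for the MLE: arbitrary observation schemes}

In this section $C$ and $c$ are positive absolute constants, and $\PP=\PP_{\theta_0}$. We put $\theta=\theta_0e^\eta$ and $\Sigma(\eta)=\Sigma_\theta$, and primes denote derivatives in $\eta$.

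\subsection{Monotonicity of the covariance}

\begin{lemma}\label{mono}
For every finite scheme, $\Sigma$ is of class $C^3$, and $D=-\Sigma'$ satisfies
\[
0\leq D\leq2\Sigma,\qquad -4D\leq\Sigma''\leq4D,\qquad -52D\leq\Sigma'''\leq52D .
\]
\end{lemma}

\begin{proof}
The errors add a constant nonnegative matrix to $\Sigma$, and a combination of linear measurements is again one. So it suffices to prove the inequalities for the variance of a single linear measurement.

Suppose first that the measurement is elementary. As the modes are independent, we may assume that it is $\int_0^Tf\,dy_n$ for one $n$ and a step function $f$. Let $a=\theta\delta_n^{2\alpha}$, and let $Vg(t)=\int_0^tg$ be the Volterra operator on $L^2([0,T])$. For $g=(1+aV^*)^{-1}f$, equation \eqref{OU} gives
\[
\delta_n^{-\gamma}\int_0^Tg\,dw_n=\int_0^T(g+aV^*g)\,dy_n=\int_0^Tf\,dy_n .
\]
The variance is therefore $\delta_n^{-2\gamma}\inner{f}{P^{-1}f}$, where
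\[
P=(1+aV^*)(1+aV)=1+a(V+V^*)+a^2V^*V .
\]
All three coefficients are nonnegative, because $\inner{g}{(V+V^*)g}=(\int_0^Tg)^2$. Since $a'=a$, the operators $A_k=P^{-1/2}P^{(k)}P^{-1/2}$ satisfy
\[
0\leq A_1\leq2,\qquad 0\leq A_2\leq2A_1,\qquad 0\leq A_3\leq4A_1 .
\]
In particular $A_1^2\leq2A_1$, $A_1^3\leq4A_1$ and $A_2^2\leq4A_2\leq8A_1$, whence $|\inner{A_1x}{A_2x}|\leq4\inner{x}{A_1x}$. For $k=1,2,3$, the operator $P^{1/2}(P^{-1})^{(k)}P^{1/2}$ equals, respectively,
\[
-A_1,\qquad 2A_1^2-A_2,\qquad -6A_1^3+3(A_1A_2+A_2A_1)-A_3 .
\]
The three inequalities follow.

They show that the variance and its first three derivatives, as quadratic forms in the elementary measurement, are bounded by $104\,e^{2|\eta|}$ times the variance at $\eta=0$. Along a mean square Cauchy sequence, all four converge locally uniformly in $\eta$. This gives the general case.
\end{proof}

By Gram-Schmidt we normalize the data so that $\Sigma(0)=\Id$. Under $\PP$ they then form a standard Gaussian vector $\xi\in\R^m$. Put $K=D(0)$, so that $0\leq K\leq2$ and $\|K\|_{\HS}^2=2J$. In particular $J\leq2m$. Integrating the inequalities of Lemma \ref{mono} gives
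\begin{equation}\label{harnack}
e^{-2|\eta|}\leq\Sigma(\eta)\leq e^{2|\eta|},\qquad e^{-4|\eta|}K\leq D(\eta)\leq e^{4|\eta|}K ,
\end{equation}
and hence, by \eqref{order},
\begin{equation}\label{Jharnack}
e^{-12|\eta|}J\leq J(\theta_0e^\eta)\leq e^{12|\eta|}J .
\end{equation}
If $k$ measurements are added, $K$ is a corner block of the new matrix $K^+$, whose columns have length at most $2$. The new information $J^+$ thus satisfies
\begin{equation}\label{add}
0\leq J^+-J=\tfrac12\|K^+-K\oplus0\|_{\HS}^2\leq4k .
\end{equation}

Let $B=\Sigma^{-1}-\Id$, so that $B'(0)=K$. The log-likelihood ratio with respect to $\theta_0$ is
\[
\ell(\eta)=-\kappa(\eta)-Q(B(\eta)),\qquad\kappa=\tfrac12(\log\det\Sigma+\tr B),
\]
where $\kappa$ is the Kullback-Leibler divergence. Direct differentiation gives $\kappa'=\frac12\tr[B'(\Id-\Sigma)]$. Thus $\kappa(0)=\kappa'(0)=0$ and $\kappa''(0)=J$. Lemma \ref{mono}, \eqref{order} and \eqref{harnack} show that, for $|\eta|\leq1$ and $k=1,2,3$,
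\begin{equation}\label{der}
\|\Sigma^{(k)}\|+\|B^{(k)}\|\leq C,\qquad\|\Sigma^{(k)}\|_{\HS}+\|B^{(k)}\|_{\HS}\leq C\sqrt J,\qquad|\kappa'''|\leq CJ .
\end{equation}
The same holds on any bounded interval, with a constant depending on the interval.

\subsection{Consistency of the estimator $\hat\theta$}

The information may degenerate as $\theta\to0$ or $\theta\to\infty$, so \eqref{der} does not control the likelihood on the whole half-line. Monotonicity does. Let $p_\eta$ be the density of the data, and consider the Bhattacharyya divergence
\[
b(s,t)=-\log\int\sqrt{p_sp_t}=\tfrac12\log\det\frac{\Sigma(s)+\Sigma(t)}2-\tfrac14\log\det\Sigma(s)-\tfrac14\log\det\Sigma(t).
\]

\begin{lemma}\label{bhat}
(i) If $s$ lies between $0$ and $t$, then $b(0,t)\geq b(0,s)+b(s,t)$.

(ii) If $|\eta|\leq1$, then $b(0,\eta)\geq c\eta^2J$.

(iii) If $b(s,t)\leq1$, then $\E|e^{\ell(s)/4}-e^{\ell(t)/4}|^4\leq Cb(s,t)^2$.
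\end{lemma}

\begin{proof}
(i) With $A=(\Sigma(u)+\Sigma(v))^{-1}$ we have $\partial_u\partial_vb(u,v)=-\frac12\tr[AD(u)AD(v)]$. This is nonpositive, since $AD(u)A\geq0$ and $D(v)\geq0$. As $b(s,s)=0$,
\[
b(0,t)-b(0,s)-b(s,t)=-\int_0^s\!\!\int_s^t\partial_u\partial_vb\;dv\,du\geq0 .
\]

(ii) Let $r_i$ be the eigenvalues of $\Sigma(s)^{-1}\Sigma(t)$. Then $b(s,t)=\frac12\sum_i\log\frac{1+r_i}{2\sqrt{r_i}}$. This is comparable to $\sum_i(r_i-1)^2$ as long as the $r_i$ stay in a fixed compact subset of $(0,\infty)$. By \eqref{harnack} and \eqref{order}, $b(0,\eta)\geq c\|\Sigma(\eta)-\Id\|_{\HS}^2\geq ce^{-8}\eta^2\|K\|_{\HS}^2$.

(iii) If $b(s,t)\leq1$, the $r_i$ do lie in such a compact set. Under $p_s$, the variable $\log(p_s/p_t)$ has the law of $\frac12\sum_i[\log r_i+(r_i^{-1}-1)\xi_i^2]$. Its mean and variance are at most $Cb(s,t)$, so by \eqref{bern} its fourth moment is at most $Cb(s,t)^2$. The same is true under $p_t$. It remains to note that
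\[
\E|e^{\ell(s)/4}-e^{\ell(t)/4}|^4=\int|p_s^{1/4}-p_t^{1/4}|^4\leq\int(p_s+p_t)\,|\log(p_s/p_t)|^4 .
\]
\end{proof}

\begin{theorem}\label{consistency}
For every scheme with $0<J<\infty$ and every $0<a\leq1$,
\begin{equation}\label{sup}
\E\Big[\sup_{|\eta|\geq a}e^{\ell(\eta)/4}\Big]\leq Ce^{-ca^2J},\qquad\text{and hence}\qquad
\PP\big(|\log(\hat\theta/\theta_0)|\geq a\big)\leq Ce^{-ca^2J}.
\end{equation}
\end{theorem}

\begin{proof}
We chain a root of the likelihood ratio, as in \cite[Chapter I]{IH}, but with $u=b(0,\eta)$ as the time variable. Consider $\eta\geq0$; the case $\eta\leq0$ is identical. Since $K\neq0$, \eqref{harnack} shows that $\Sigma$ is injective. By Lemma \ref{bhat}(i), $u$ is then a continuous, strictly increasing function of $\eta$. By (i) and (iii), the process $\Gamma(u)=e^{\ell(\eta)/4}$ satisfies
\[
\E\,\Gamma(u)^2=e^{-u},\qquad\E|\Gamma(u)-\Gamma(v)|^4\leq C|u-v|^2\quad\text{for }|u-v|\leq1 .
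\]
Take a compact interval of values of $u$ contained in $[x,x+1]$, with $x\geq0$, and let $j=\lfloor x\rfloor$. On this interval, bound $\Gamma$ by its maximum over the dyadic grid of level $j$, plus the largest increment at each finer level. This gives
\[
\E\sup\Gamma\leq\big((2^j+1)e^{-x}\big)^{1/2}+\sum_{k>j}\big(2^k\,C4^{-k}\big)^{1/4}\leq Ce^{-x/7}.
\]
Summing over $x=b(0,a),\,b(0,a)+1,\dots$ and using Lemma \ref{bhat}(ii) proves the first bound. By Markov's inequality, $\sup_{|\eta|\geq a}\ell\leq-1$ outside an event of probability $Ce^{-ca^2J}$. As $\ell(0)=0$, the maximum of $\ell$ is then attained, and only in $(-a,a)$.
\end{proof}

\subsection{Asymptotic normality of the estimator $\hat\theta$}

\begin{theorem}\label{main-thm}
There is an absolute constant $C$ with the following property. For all $\alpha,\gamma,d,G,T,\theta_0$ and every observation scheme with $0<J<\infty$,
\[
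d_{TV}\big(\sqrt I\,(\hat\theta-\theta_0),Z\big)\leq\frac C{\sqrt J}.
\]
Moreover, for every $\bar\theta\geq2\theta_0$,
\[
d_W\big(\sqrt I\,(\min(\hat\theta,\bar\theta)-\theta_0),Z\big)\leq\frac{\bar\theta}{\theta_0}\,\frac C{\sqrt J}.
\]
\end{theorem}

\begin{proof}
Both bounds are trivial for $J\leq1$, so let $J\geq1$. The normalized score $S=\ell'(0)/\sqrt J=-Q(K)/\sqrt J$ has variance one. By \eqref{fourth} and $\|K\|\leq2$,
\begin{equation}\label{score}
d_{TV}(S,Z)+d_W(S,Z)\leq C/\sqrt J .
\end{equation}

\emph{Step 1: expansion of the MLE.} Define $U\geq0$ by
\[
U^2=\frac1J\sum_{A\in\{B',\,B'',\,KB'\}}\Big(Q(A(0))^2+\int_{-1}^1Q(A'(\eta))^2d\eta\Big).
\]
Then $|S|\leq U$, and $\sup_{|\eta|\leq1}|Q(A(\eta))|\leq2\sqrt J\,U$ for each of the three functions $A$. By \eqref{bern}, \eqref{der} and Minkowski's inequality,
\begin{equation}\label{U}
\|U\|_{L^p}\leq C\big(\sqrt p+p/\sqrt J\big),\qquad p\geq2 .
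\end{equation}
Also, for an absolute constant $C_1\geq1$,
\begin{equation}\label{hess}
|\ell''(\eta)/J+1|\leq C_1|\eta|+2U/\sqrt J,\qquad|\eta|\leq1 .
\end{equation}
Put $r=1/(4C_1)$ and
\[
\Omega_1=\{U<r\sqrt J/8\},\qquad\Omega_0=\Omega_1\cap\Big\{\sup_{|\eta|\geq r}\ell(\eta)\leq-1\Big\}.
\]
Markov's inequality with $p$ a small multiple of $J$ in \eqref{U}, together with \eqref{sup}, gives
\begin{equation}\label{bad}
\PP(\Omega_0^c)\leq Ce^{-cJ}.
\end{equation}

On $\Omega_1$ we have $\ell''\leq-J/2$ on $[-r,r]$ and $|\ell'(0)|\leq\sqrt J\,U<rJ/8$. So $\ell'$ has a unique zero $\tilde\eta$ in $[-r,r]$. It has the sign of $S$, and $|\tilde\eta|\leq2U/\sqrt J$. Put $\tilde\Theta=\sqrt J(e^{\tilde\eta}-1)$. Inserting \eqref{hess} in the identity $0=\sqrt J\,S+\int_0^{\tilde\eta}\ell''$ gives
\begin{equation}\label{lin}
|\tilde\Theta-S|\leq CU^2/\sqrt J\quad\text{on }\Omega_1 .
\end{equation}
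On $\Omega_0$, $\tilde\eta$ is the unique global maximizer of $\ell$, so that $\Theta=\tilde\Theta$ and $\hat\theta\leq2\theta_0$.

\emph{Step 2: Wasserstein distance.} The variable $\sqrt I(\min(\hat\theta,\bar\theta)-\theta_0)$ equals $\tilde\Theta$ on $\Omega_0$, and its absolute value never exceeds $\sqrt J\,\bar\theta/\theta_0$. By \eqref{U}, \eqref{bad} and \eqref{lin}, its $L^1$ distance to $S$ is at most $C/\sqrt J+C(\bar\theta/\theta_0)\sqrt Je^{-cJ}$. The second assertion now follows from \eqref{score}.

\emph{Step 3: total variation.} We apply the Malliavin-Stein method to the root $\tilde\eta$ itself. Let $v(\xi)=-K\xi/(2\sqrt J)$, so that $\nabla^*v=S$. By the implicit function theorem, $\tilde\eta$ is a $C^1$ function of $\xi$ on the open set $\Omega_1$, with $\nabla\tilde\eta=B'(\tilde\eta)\xi/\ell''(\tilde\eta)$. Therefore
\[
\inner{\nabla\tilde\Theta}{v}=e^{\tilde\eta}\,\frac{\frac12\tr[KB'(\tilde\eta)]+Q(KB'(\tilde\eta))}{-\ell''(\tilde\eta)} .
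\]
We have $|\frac12\tr[KB'(\tilde\eta)]-J|\leq CJ|\tilde\eta|$ by \eqref{der}. So both the numerator and the denominator differ from $J$ by at most $C\sqrt J\,U$, and the denominator is at least $J/2$. Hence
\begin{equation}\label{gamma}
|\inner{\nabla\tilde\Theta}{v}-1|\leq CU/\sqrt J\quad\text{on }\Omega_1 .
\end{equation}

Fix a smooth $\chi_0:[0,\infty)\to[0,1]$ that equals $1$ on $[0,(r/32)^2]$ and vanishes on $[(r/16)^2,\infty)$. Put $\chi=\chi_0(U^2/J)$, so that $\E[1-\chi]\leq C/J$. For any matrix $A$, \eqref{bern} shows that
\[
\inner{\nabla Q(A)}{v}=-\inner{(A+A^*)\xi}{K\xi}/(4\sqrt J)
\]
has $L^2$ norm at most $C\|A\|_{\HS}$. By the definition of $U^2$ and the Cauchy-Schwarz inequality, $\E|\inner{\nabla U^2}{v}|\leq C$. Thus $\E|\inner{\nabla\chi}{v}|\leq C/J$.

Let $h$ and $F_h$ be as in \eqref{stein}. The function $\chi F_h(\tilde\Theta)$, extended by zero outside $\Omega_1$, is $C^1$ with a gradient of polynomial growth. Applying \eqref{ibp} to it gives
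\[
\E\big[\chi\,(h(\tilde\Theta)-\E h(Z))\big]
=\E\big[\chi F_h'(\tilde\Theta)(1-\inner{\nabla\tilde\Theta}{v})\big]
-\E\big[\chi F_h(\tilde\Theta)(\tilde\Theta-S)\big]
-\E\big[F_h(\tilde\Theta)\inner{\nabla\chi}{v}\big].
\]
By \eqref{gamma}, \eqref{lin} and \eqref{U}, the right side is at most $C/\sqrt J$ in absolute value. The left side differs from $\E h(\Theta)-\E h(Z)$ by at most $\E[1-\chi]+\PP(\Omega_0^c)$. Taking the supremum over $h$ completes the proof.
\end{proof}

The information may be evaluated at the estimate. This gives confidence intervals whose coverage error is controlled for every design.

\begin{corollary}
Under the assumptions of Theorem \ref{main-thm}, $d_K\big(I(\hat\theta)^{1/2}(\hat\theta-\theta_0),Z\big)\leq C/\sqrt J$.
\end{corollary}

\begin{proof}
If $|\log(\hat\theta/\theta_0)|\leq1$, then by \eqref{Jharnack} the statistic lies between $\Theta-C\Theta^2/\sqrt J$ and $\Theta+C\Theta^2/\sqrt J$. Use \eqref{sup}, Theorem \ref{main-thm} and the elementary bound $d_K(Z+\epsilon Z^2,Z)\leq C|\epsilon|$.
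\end{proof}

\subsection{Optimality}

\begin{proposition}\label{opt}
Consider any sequence of schemes with $0<J<\infty$, and let $\PP^X_\theta$ be the law of the data.

(i) If $J\to\infty$, then for every bounded sequence of real numbers $u$,
\begin{equation}\label{LAN}
\log\frac{d\PP^X_{\theta_0+u/\sqrt I}}{d\PP^X_{\theta_0}}=u\,\Theta-\frac{u^2}2+o_{\PP}(1).
\end{equation}
Thus the model is locally asymptotically normal, and $\hat\theta$ is regular and efficient in the sense of H\'ajek's convolution theorem \cite[Chapter II]{IH}.

(ii) If $J\not\to\infty$, no estimator is consistent at two distinct values of $\theta$.

(iii) There are schemes with arbitrarily large $J$ for which $d_K(\Theta,Z)\geq c/\sqrt J$.
\end{proposition}

\begin{proof}
(i) Integrating \eqref{hess} twice gives
\begin{equation}\label{quad}
|\ell(\eta)-\eta\sqrt J\,S+J\eta^2/2|\leq C\big(J|\eta|^3+\sqrt J\,U\eta^2\big),\qquad|\eta|\leq1 .
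\end{equation}
Take $\eta=\log(1+u/\sqrt J)$ and use \eqref{U}, \eqref{bad} and \eqref{lin}.

(ii) Pass to a subsequence along which $J$ is bounded. By \eqref{Jharnack} and \eqref{der}, the Kullback-Leibler divergence between any two fixed parameter values stays bounded. So no test between them is consistent.

(iii) Observe $y_1(s),y_1(2s),\dots,y_1(ms)$, with $T=ms$. As $s\to\infty$, the covariance matrix and its derivative converge to those of $\delta_1^{-2\alpha-2\gamma}(2\theta)^{-1}\Id$. So $K\to\Id$ and $J\to m/2$. On $\Omega_0$, the event $\{\Theta\leq0\}$ coincides with $\{S\leq0\}$, whose probability tends to $\PP(\chi_m^2\geq m)=\frac12-\frac{1+o(1)}{3\sqrt{\pi m}}$. Take $m$ large, then $s$ large, and use \eqref{bad}.
\end{proof}

Lemma \ref{mono} reflects the reversibility of the dynamics. The next result shows that reversibility is exactly what a theorem for all schemes needs.

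\begin{proposition}\label{rev}
Drive \eqref{SPDE} by a Wiener process with any bounded covariance operator $\mathcal Q$ on $L^2(G)$. If $\mathcal Q$ commutes with $\Delta$, Theorems \ref{consistency} and \ref{main-thm} hold with the same constants. Otherwise, there are $\theta_1\neq\theta_2$ and a sequence of finite schemes, with growing horizons, such that $J(\theta_1)\to\infty$ and $J(\theta_2)\to\infty$, while the total variation distance between $\PP^X_{\theta_1}$ and $\PP^X_{\theta_2}$ tends to zero.
\end{proposition}

\begin{proof}
In the commuting case, choose the $e_n$ to diagonalize $\mathcal Q$. The weights $\delta_n^{-\gamma}$ entered Lemma \ref{mono} only as constant factors, so the proofs are unchanged.

Otherwise, $\inner{\mathcal Qe_j}{e_k}\neq0$ for some $j,k$ with $\delta_j\neq\delta_k$. The pair $y=(y_j,y_k)$ solves $dy=-\theta Ay\,dt+dw$, where $A=\operatorname{diag}(\delta_j^{2\alpha},\delta_k^{2\alpha})$ and $w$ has a covariance matrix $q$ such that $qA$ is not symmetric. For a polygonal path $g:[0,1]\to\R^2$ with $g(0)=g(1)=0$, the integral $\int_0^1\inner{\dot g}{qAg}$ is a nonzero constant times the signed area enclosed. Choose $g$ so that it is positive, and put $g_\tau(t)=\tau g(t/\tau)$. For the stationary solution $\bar y$, integration by parts gives
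\[
\int_0^\tau\inner{\dot g_\tau}{d\bar y}=\int_0^\tau\inner{\dot g_\tau+\theta Ag_\tau}{dw}-\theta^2\int_0^\tau\inner{A^2g_\tau}{\bar y}\,dt .
\]
The two terms on the right have $L^2$ norms $O(\tau^{1/2})$ and $O(\tau^2)$. For fixed $\theta$, the variance of the left side is therefore
\[
\sigma^2(\theta)=\tau\int_0^1\inner{\dot g}{q\dot g}+2\theta\tau^2\int_0^1\inner{\dot g}{qAg}+O(\tau^{5/2}).
\]
Fix $\tau$ so small that $\sigma^2(2)>\sigma^2(1)$. The function $\sigma^2$ is smooth, and it tends to $0$ as $\theta\to\infty$, because the measurement is elementary. By Sard's theorem it has a regular value between $\sigma^2(1)$ and $\sigma^2(2)$. This value is taken at some $\theta_1\in(1,2)$ and at some $\theta_2>2$.

Now apply this measurement to $y$ on the intervals $[is,is+\tau]$, $1\leq i\leq m$. As $s\to\infty$, the covariance matrix and its derivative converge to those of $\sigma^2(\theta)\Id$. In the limit the two laws coincide, while both informations are positive multiples of $m$. Let $m\to\infty$, with $s$ growing fast enough.
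\end{proof}

\section{Explicit rates: arbitrary sensors and scattered points}

Lower bounds on $J$ can be obtained without inverting a covariance matrix. It suffices to compare two distant parameter values.

\begin{lemma}\label{det}
Suppose that a scheme of $m$ non-redundant measurements satisfies $\det\Sigma_{R\theta_0}\leq2^{-m}\det\Sigma_{\theta_0}$ for some $R>1$. Then $J\geq R^{-12}m$.
\end{lemma}

\begin{proof}
By the Cauchy-Schwarz inequality and \eqref{Jharnack},
\[
m\log2\leq\int_0^{\log R}\tr(\Sigma^{-1}D)\,d\eta\leq\int_0^{\log R}\sqrt{2mJ(\theta_0e^\eta)}\,d\eta\leq\frac{R^6}6\sqrt{2mJ}.
\]
\end{proof}

\subsection{Arbitrary sensors}

A \emph{sensor} is a sequence $\varphi$ with $\sum_n\varphi_n^2\delta_n^{-2\alpha-2\gamma}<\infty$. Its reading at time $t$ is $\sum_n\varphi_ny_n(t)$. Every function in $L^2(G)$ defines a sensor, and so does every point of $G$ when $2\alpha+2\gamma>d$.

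\begin{theorem}\label{sensors}
Let $N$ linearly independent sensors be read without error at the times $iT/M$, $1\leq i\leq M$. Put $a=\theta_0\delta_{\lceil N/2\rceil}^{2\alpha}$ and assume $aT\geq1$. Then, with an absolute constant $c>0$,
\[
J\geq c\,N\min(M,aT).
\]
For the first $N$ Fourier modes, $J\leq\min\big(2NM,\frac12\theta_0T\sum_{n\leq N}\delta_n^{2\alpha}\big)$. Hence these modes are the least informative choice of $N$ sensors, up to a factor depending only on $\alpha$ and $G$.
\end{theorem}

\begin{proof}
In the span of the sensors, those with $\varphi_n=0$ for all $n<\lceil N/2\rceil$ form a subspace of dimension at least $N/2$. Let $s$ be the smallest multiple of $T/M$ with $as\geq1$. Then $s\leq T$ and $M'=\lfloor T/s\rfloor\geq\frac14\min(M,aT)$. We keep only the readings of a basis of this subspace at the times $s,2s,\dots,M's$. By \eqref{add}, this does not increase $J$.

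Let $n\geq\lceil N/2\rceil$ and $\theta\geq\theta_0$. The vector $(y_n(ks))_{k\leq M'}$ is an autoregression started at zero, with coefficient $\rho=e^{-\theta\delta_n^{2\alpha}s}\leq e^{-1}$. Its innovations have variance $(1-\rho^2)\sigma_n^2$, where $\sigma_n^2=\delta_n^{-2\alpha-2\gamma}/(2\theta)$. So its covariance matrix lies between $\frac{1-\rho}{1+\rho}\sigma_n^2\Id$ and $\frac{1+\rho}{1-\rho}\sigma_n^2\Id$.

Sum over the independent modes. The retained measurements are non-redundant, and $\Sigma_{10\theta_0}\leq\frac12\Sigma_{\theta_0}$ because $(\frac{e+1}{e-1})^2<5$. Lemma \ref{det} gives $J\geq10^{-12}NM'/2$.

For Fourier modes, $J\leq2NM$ since $K\leq2$. Also, $I$ is at most the Fisher information of the continuous paths. By Girsanov's formula this is $\sum_{n\leq N}\delta_n^{4\alpha+2\gamma}\int_0^T\E y_n^2\,dt\leq\frac T{2\theta_0}\sum_{n\leq N}\delta_n^{2\alpha}$.
\end{proof}

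\begin{corollary}\label{NMT}
For all $N,M\geq1$, $T\geq1$ and any $N$ linearly independent sensors read as above,
\[
d_{TV}(\Theta,Z)\leq C(\alpha,G,\theta_0)\max\Big(\frac1{\sqrt{NM}},\ \frac1{\sqrt T\,N^{\frac\alpha d+\frac12}}\Big).
\]
For continuous readings with $J<\infty$, the first term is absent.
\end{corollary}

\begin{proof}
If $aT\geq1$, combine Theorems \ref{main-thm} and \ref{sensors} with Weyl's law. Continuous readings contain the discrete ones for every $M$. If $aT<1$, then $N$ and $T$ are bounded and the claim is trivial.
\end{proof}

\subsection{Scattered points}

\begin{theorem}\label{points}
Suppose that $H=\alpha+\gamma-d/2$ satisfies $0<H<\min(1,\alpha)$, and let $G_0\subset G$ be compact. There is $c>0$, depending only on $\alpha,\gamma,G,G_0,T,\theta_0$, such that the values of $Y$ at any $m$ distinct points of $(0,T]\times G_0$ satisfy
\[
cm\leq J\leq2m,\qquad\text{and hence}\qquad d_{TV}(\Theta,Z)\leq\frac C{\sqrt{cm}} .
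\]
\end{theorem}

\begin{proof}
Denote the points by $z_i=(t_i,x_i)$, in any order. Put
\[
\varrho(z,z')=\max\big(|x-x'|,|t-t'|^{1/(2\alpha)}\big),\qquad r_i=\min\Big(t_i^{1/(2\alpha)},\ \min_{j<i}\varrho(z_i,z_j)\Big).
\]
Let $\sigma_i^2(\theta)$ be the conditional variance of $Y(z_i)$ given $Y(z_j)$, $j<i$, so that $\det\Sigma_\theta=\prod_i\sigma_i^2(\theta)$. We shall prove that, for $R\geq1$,
\begin{equation}\label{cond}
\sigma_i^2(R\theta_0)\leq CR^{H/\alpha-1}r_i^{2H},\qquad\sigma_i^2(\theta_0)\geq c\,r_i^{2H}.
\end{equation}
Since $H<\alpha$, Lemma \ref{det} then applies with a large $R$ that does not depend on the points.

\emph{Upper bound.} By elliptic regularity and the Gagliardo-Nirenberg inequality, a unit vector in the span of $\{e_n:\delta_n\leq\nu\}$ has supremum at most $C\nu^{d/2}$ and Lipschitz constant at most $C\nu^{1+d/2}$. By duality,
\[
\sum_{\delta_n\leq\nu}e_n(x)^2\leq C\nu^d,\qquad\sum_{\delta_n\leq\nu}(e_n(x)-e_n(x'))^2\leq C\nu^d\min(1,\nu^2|x-x'|^2).
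\]
Moreover, $\E_\theta y_n(t)^2\leq\delta_n^{-2\alpha-2\gamma}/(2\theta)$ and $\E_\theta|y_n(t)-y_n(t')|^2\leq\delta_n^{-2\gamma}\min(|t-t'|,\theta^{-1}\delta_n^{-2\alpha})$. Sum over dyadic ranges of $\delta_n$, splitting at $|x-x'|^{-1}$ for the space increment and at $(\theta|t-t'|)^{-1/(2\alpha)}$ for the time increment. As $0<H<\min(1,\alpha)$, this gives
\[
\Var_\theta\big(Y(z)-Y(z')\big)\leq C\theta^{-1}\big(|x-x'|^{2H}+(\theta|t-t'|)^{H/\alpha}\big),
\]
with $C$ independent of $\theta$. Take $z=z_i$, and take for $z'$ an earlier point or $(0,x_i)$, whichever has $\varrho(z_i,z')=r_i$. This proves the first part of \eqref{cond}.

\emph{Lower bound.} We use the bump function argument for local nondeterminism, which goes back to \cite{Pi}. Let $\phi$ be smooth and supported in $\{|t|<1,|x|<1\}$, with $\phi(0,0)=1$. Let $r=c_0r_i$, where $c_0=\min(1,T^{-1/(2\alpha)}\operatorname{dist}(G_0,\partial G))$, and put
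\[
h(t,x)=\phi\Big(\frac{t-t_i}{r^{2\alpha}},\frac{x-x_i}r\Big),\qquad g=(-\Delta)^{\gamma/2}\big(\partial_t+\theta_0(-\Delta)^\alpha\big)h .
\]
Then $h(z_i)=1$, while $h$ vanishes at $t=0$, near $\partial G$, and at each $z_j$ with $j<i$.

A spatial bump $\psi$ of width $r$ satisfies $\|(-\Delta)^{s/2}\psi\|_{L^2}^2\leq Cr^{d-2s}$. This holds by scaling for even integers $s$, and by interpolation for all $s\geq0$. Therefore $\|g\|^2_{L^2([0,T]\times G)}\leq Cr^{-2H}$.

By \eqref{OU}, the variable $W(g)=\sum_n\int_0^T\inner{g(t)}{e_n}\,dw_n(t)$ satisfies $\E[W(g)Y(z)]=h(z)$. So its covariance with $Y(z_i)-\sum_{j<i}c_jY(z_j)$ is $1$, for any coefficients $c_j$. The Cauchy-Schwarz inequality gives $\sigma_i^2(\theta_0)\geq\|g\|_{L^2}^{-2}$, which is the second part of \eqref{cond}.
\end{proof}

\begin{example}
Take the classical heat equation, $\alpha=d=1$, with $T=1$. Any $N$ linearly independent sensors give $d_{TV}(\Theta,Z)\leq CN^{-3/2}$ as soon as $M\geq N^2$. For the discretization of \eqref{MLE}, the bound of \cite{DA} tends to zero when $M\gg N^{7/2}$ and is of order $N^{-3/2}$ when $M\geq N^5$. If moreover $\gamma=0$, then $H=1/2$. Any $m$ distinct points of $(0,1]\times G_0$, however clustered, then give $d_{TV}(\Theta,Z)\leq Cm^{-1/2}$.
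\end{example}

\section{Berry-Ess\'een bounds with an unknown reaction term}

Let $\gamma=0$ and $2\alpha>d$, which is the condition for the white noise solution to take values in $L^2(G)$. Let $f:L^2(G)\to L^2(G)$ be Lipschitz, for instance the composition with a Lipschitz function. Fix $T$, and consider the mild solution of
\begin{equation}\label{semi}
dY^f=-\theta(-\Delta)^\alpha Y^fdt+f(Y^f)\,dt+dW,\qquad Y^f(0)=0,\qquad W=\sum_ne_nw_n .
\end{equation}
We observe \eqref{scheme} with $Y^f$ in place of $Y$, and write $\PP_{\theta,f}$ for the corresponding law. The quantities $\hat\theta$, $I$, $J$ and $\Theta$ are still computed from the linear model, so they require no knowledge of $f$. In this section, constants may depend on $\alpha,G,T,\theta_0,f$, but not on the scheme.

\begin{theorem}\label{semi-thm}
(i) For every scheme with $0<J<\infty$, under $\PP_{\theta_0,f}$,
\[
d_K(\Theta,Z)\leq C\,J^{-\frac{2\alpha-d}{4\alpha+2d}} .
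\]
(ii) The exponent cannot be improved. It is attained for $f(y)=-y$ and the first $N$ Fourier modes observed continuously.

(iii) Along every sequence of schemes with finite $J\to\infty$, and for every bounded sequence $u$,
\[
\log\frac{d\PP^X_{\theta_0+u/\sqrt I,\,f}}{d\PP^X_{\theta_0,f}}=u\,\Theta-\frac{u^2}2+o_{\PP_{\theta_0,f}}(1).
\]
Thus $\hat\theta$ is asymptotically efficient for \eqref{semi}, even among estimators that know $f$.
\end{theorem}

For $\alpha=d=1$ the rate in (i) is $J^{-1/6}$. To prepare the proof, let $\HC=L^2([0,T]\times G)$ and
\[
\mathcal Rg(t)=\int_0^te^{-\theta_0(t-s)(-\Delta)^\alpha}g(s)\,ds,\qquad\beta=\frac{2\alpha}{2\alpha+d}\in\Big(\frac12,1\Big).
\]
At $\theta=\theta_0$ we have $Y^f=Y+\mathcal Rf(Y^f)$. By Gronwall's lemma, $f(Y^f)=\Psi(Y)$ for a Lipschitz map $\Psi:\HC\to\HC$.

\begin{lemma}\label{prep}
(a) We have $s_k(\mathcal R)\leq Ck^{-\beta}$.

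(b) The laws $\PP_{\theta,f}$ and $\PP_\theta$ are equivalent, and $\PP_{\theta_0,f}(A)\leq C\,\PP_{\theta_0}(A)^c$ for every event $A$.
\end{lemma}

\begin{proof}
(a) On the $n$th mode, $\mathcal R$ acts as $\mathcal R_n=V(1+aV)^{-1}$ with $a=\theta_0\delta_n^{2\alpha}$. We have $\|\mathcal R_n\|\leq1/a$ and, with $P$ as in Lemma \ref{mono}, $\mathcal R_n\mathcal R_n^*=VP^{-1}V^*\leq VV^*$. Since $s_k(V)=T/(\pi(k-\frac12))$, it follows that $s_k(\mathcal R_n)\leq C\min(k^{-1},n^{-2\alpha/d})$. So at most $C\epsilon^{-1-d/(2\alpha)}=C\epsilon^{-1/\beta}$ singular values of $\mathcal R$ exceed $\epsilon$.

(b) By Fernique's theorem, $\sup_{t\leq T}\E_\theta\exp(\epsilon\|f(Y(t))\|^2)<\infty$ for some $\epsilon>0$. Under this condition, Girsanov's theorem \cite[Chapter 10]{DZ} gives
\[
\frac{d\PP_{\theta,f}}{d\PP_\theta}=\rho_\theta=\exp\Big(\int_0^T\inner{f(Y)}{dW}-\frac12\|f(Y)\|_\HC^2\Big).
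\]
Let $h=\Psi(Y)$. Evaluating $\rho_{\theta_0}^\epsilon$ on $Y^f$ and using the Cauchy-Schwarz inequality,
\[
\E\rho_{\theta_0}^{1+\epsilon}=\E\exp\Big(\epsilon\int_0^T\inner h{dW}+\frac\epsilon2\|h\|_\HC^2\Big)\leq\Big(\E\exp\big((2\epsilon^2+\epsilon)\|h\|_\HC^2\big)\Big)^{1/2}.
\]
This is finite for small $\epsilon$, because $\|h\|_\HC\leq C(1+\|Y\|_\HC)$. H\"older's inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{semi-thm}]
(i) We may assume $J\geq1$. Construct $Y$ and $Y^f$ with the same noise and the same errors. The normalized data of the linear equation are $\xi_i=W(g_i)+\tilde\varepsilon_i$, where $W(g_i)$ is the Wiener integral of some $g_i\in\HC$ and $\tilde\varepsilon_i$ is a combination of the errors. Since $\xi$ is standard, the map $\Pi h=(\inner{g_i}h)_{i\leq m}$ is a contraction from $\HC$ to $\R^m$.

The data of the semilinear equation are $\xi+\zeta$, with $\zeta=\Pi\Psi(Y)$. This is clear for elementary measurements and passes to the limit. The field $Y^\perp=Y-\mathcal R\Pi^*\xi$ is uncorrelated with $\xi$, hence independent of it. For fixed $Y^\perp$, the map $\xi\mapsto\zeta=\Pi\Psi(Y^\perp+\mathcal R\Pi^*\xi)$ is Lipschitz, and its derivative satisfies $|(\nabla\zeta)x|\leq C\|\mathcal R\Pi^*x\|_\HC$. By Lemma \ref{prep}(a) and $\beta>1/2$, almost surely
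\[
s_k(\nabla\zeta)\leq Ck^{-\beta},\qquad\|\nabla\zeta\|_{\HS}\leq C .
\]

Regard $S$ as a function of the data. Then
\[
\sqrt J\,\big(S(\xi)-S(\xi+\zeta)\big)=\tr(K\nabla\zeta)+\nabla^*(K\zeta)+\tfrac12\inner\zeta{K\zeta}.
\]
We have $|\zeta|\leq C(1+\|Y\|_\HC)$. So by \eqref{ibp}, applied conditionally on $Y^\perp$, the last two terms are bounded in every $L^p$, uniformly in the scheme. For the first term, von Neumann's inequality, $\|K\|\leq2$ and $\|K\|^2_{\HS}=2J$ give
\[
|\tr(K\nabla\zeta)|\leq C\sum_{k\leq J}k^{-\beta}+C\sqrt J\Big(\sum_{k>J}k^{-2\beta}\Big)^{1/2}\leq CJ^{1-\beta}.
\]
Thus $|S(\xi+\zeta)-S(\xi)|\leq CJ^{1/2-\beta}$ outside an event of probability $C/J$.

Under $\PP_{\theta_0}$, the data lie in $\Omega_0\cap\{U^2\leq J^{1-\beta}\}$ except with probability $C_pJ^{-p}$, for every $p$. By Lemma \ref{prep}(b), the same holds under $\PP_{\theta_0,f}$. On this set, $|\Theta-S|\leq CJ^{1/2-\beta}$ by \eqref{lin}. Altogether, $|\Theta(\xi+\zeta)-S(\xi)|\leq CJ^{1/2-\beta}$ outside an event of probability $C/J$. Now use \eqref{score} and $\beta-\frac12=\frac{2\alpha-d}{4\alpha+2d}$.

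(ii) Write $\lambda_n=\delta_n^{2\alpha}$. The modes now solve $dy_n=-(\theta_0\lambda_n+1)y_n\,dt+dw_n$, and $J\asymp N^{1+2\alpha/d}$ by Theorem \ref{sensors}. The estimator $\hat\theta$ equals \eqref{MLE} whenever the latter is positive. So $\hat\theta\leq\theta_0$ implies $E_N\geq A_N$, where
\[
E_N=\sum_{n\leq N}\lambda_n\int_0^Ty_n\,dw_n,\qquad A_N=\sum_{n\leq N}\lambda_n\int_0^Ty_n^2\,dt .
\]
The terms of $A_N$ are independent, with means bounded below and variances bounded above. By \eqref{bern}, $A_N\geq cN$ except with probability $C_pN^{-p}$, for every $p$.

The variable $E_N$ is a double Wiener integral with variance comparable to $J$. Its kernels $\frac12\lambda_ne^{-(\theta_0\lambda_n+1)|t-s|}$ have operator norm at most $1/\theta_0$. By \eqref{fourth}, for large $N$,
\[
\PP_{\theta_0,f}(\Theta\leq0)\leq\PP\big(Z\geq cN/\sqrt J\big)+C/\sqrt J\leq\tfrac12-c'N/\sqrt J .
\]
Since $N\asymp J^{1-\beta}$, this proves (ii).

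(iii) We may assume that $u$ converges. Let $\theta_1=\theta_0+u/\sqrt I$, which tends to $\theta_0$, and let $\Lambda=d\PP^X_{\theta_1}/d\PP^X_{\theta_0}$ be the Gaussian likelihood ratio. With $q_\theta(X)=\E_\theta[\rho_\theta\mid X]$, the semilinear likelihood ratio is $\Lambda\,q_{\theta_1}/q_{\theta_0}$. Note that $\PP_{\theta_0,f}(q_{\theta_0}\leq\epsilon)\leq\epsilon$. By \eqref{LAN} and Lemma \ref{prep}(b), it is enough to show that
\begin{equation}\label{q}
q_{\theta_1}(X)-q_{\theta_0}(X)\to0\quad\text{in }\PP_{\theta_0}\text{-probability.}
\end{equation}

Build the linear solutions for all $\theta$ from the same $W$. Then $\rho_\theta$ is continuous in probability as a function of $\theta$, and has mean one, so it is continuous in $L^1$. Fix $\epsilon>0$. Choose a vector $X'$ of finitely many values $y_n(t)$, say $k$ of them, and a bounded continuous function $g$ such that
\[
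\E_\theta|\rho_\theta-g(X')|<\epsilon
\]
at $\theta=\theta_0$. By continuity this also holds for $\theta$ near $\theta_0$. Neither $X'$ nor $g$ depends on the scheme.

Let $\Lambda^+$ be the Gaussian likelihood ratio of $\theta_1$ to $\theta_0$ for the enlarged scheme $(X,X')$. By \eqref{add}, the informations of the two schemes differ by at most $4k$, and the difference of their scores $\ell'(0)$ has variance at most $4k$. Hence \eqref{quad} gives $\Lambda^+-\Lambda\to0$ in probability. Both ratios have mean one and converge in law to $e^{uZ-u^2/2}$, which has mean one too. So they are uniformly integrable, and $\E_{\theta_0}|\Lambda^+-\Lambda|\to0$.

Put $g_\theta(X)=\E_\theta[g(X')\mid X]$. By Bayes' formula, $\Lambda g_{\theta_1}=\E_{\theta_0}[\Lambda^+g(X')\mid X]$. Consequently, far enough along the sequence,
\[
\E_{\theta_0}\big[\Lambda|g_{\theta_1}-g_{\theta_0}|\big]\leq\epsilon,\qquad
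\E_{\theta_0}\big[\Lambda|q_{\theta_1}-g_{\theta_1}|\big]\leq\epsilon,\qquad
\E_{\theta_0}|q_{\theta_0}-g_{\theta_0}|\leq\epsilon .
\]
Since $1/\Lambda$ is tight and $\epsilon$ is arbitrary, \eqref{q} follows.
\end{proof}

\section{Appendix}

\begin{lemma}
Let $X$ be a countable scheme.

(a) If $J=\infty$, there is a function of $X$ that equals $\theta$, $\PP_\theta$-almost surely, for every $\theta$.

(b) If $0<J<\infty$, the laws $\PP_\theta^X$ are equivalent and the log-likelihood has a continuous version. With this version, Theorems \ref{consistency}, \ref{main-thm} and \ref{semi-thm} and Proposition \ref{opt} hold.
\end{lemma}

\begin{proof}
An index $m$ will refer to the first $m$ measurements. By \eqref{add}, $J_m(\theta)$ increases to $J(\theta)$, and \eqref{Jharnack} passes to the limit.

(a) Choose $m_k$ with $J_{m_k}\geq k$. By \eqref{Jharnack}, \eqref{sup} and the Borel-Cantelli lemma, $\hat\theta_{m_k}\to\theta$ almost surely under each $\PP_\theta$.

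(b) By \eqref{Jharnack} and \eqref{der}, the Kullback-Leibler divergences between two fixed parameter values are bounded in $m$, in both directions. So the likelihood ratio martingales are uniformly integrable, the laws are equivalent, and $\ell_m(\eta)\to\ell(\eta)$ almost surely for each $\eta$. The divergence bounds pass to the limit, which gives Proposition \ref{opt}(ii).

By \eqref{bern} and \eqref{der}, $\E\sup_{|\eta|\leq R}|\ell_m'(\eta)|$ is bounded in $m$ for every $R$. The convergence is therefore locally uniform in probability. We pass to a subsequence along which it is locally uniform almost surely. The limit is the continuous version, and Fatou's lemma gives \eqref{sup}.

By \eqref{bad}, infinitely many of the events $\Omega_{0,m}$ occur, except with probability $Ce^{-cJ}$. When they do, $\ell$ is strictly concave on $[-r,r]$ and at most $-1$ outside. It then has a unique maximizer, to which the maximizers of $\ell_m$ over $[-r,r]$ converge. On $\Omega_{0,m}$, the maximizer of $\ell_m$ over $[-r,r]$ is the global one. Thus, for every $\epsilon>0$,
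\begin{equation}\label{approx}
\limsup_m\PP\big(|\Theta_m-\Theta|>\epsilon\big)\leq Ce^{-cJ}.
\end{equation}

Total variation can be tested on Lipschitz functions with values in $[0,1]$, and the truncated variables in Theorem \ref{main-thm} are bounded by $\sqrt J\,\bar\theta/\theta_0$. So \eqref{approx} transfers both bounds of that theorem. By Lemma \ref{prep}(b), \eqref{approx} also holds under $\PP_{\theta_0,f}$, with other constants. This transfers Theorem \ref{semi-thm}(i).

Finally, consider a sequence of countable schemes with $J\to\infty$. By martingale convergence and \eqref{approx}, each can be replaced by a finite subscheme so large that the ratio of the informations tends to one, while $\Theta$ and the relevant log-likelihood ratio change by $o(1)$ in probability. This transfers Proposition \ref{opt}(i) and Theorem \ref{semi-thm}(iii).
\end{proof}

\end{document}
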